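# The Exact Convergence Rate of In-Context Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a transformer can train a deep network in context. Wu, Su, Hu, Song and Liu build a transformer whose $L$ blocks run $L$ gradient steps on an $N$-layer network. For a $\beta$-smooth loss with initial gap $\Delta$, its best iterate has squared gradient at most $8\beta\Delta/L$, up to simulation error. We prove that the constant $8$ can be lowered to any number above $1$, and that no transformer achieves a number below $1$. The lower bound uses only continuity, so it allows blocks of any size with access to the whole dataset. It holds for sigmoid networks of every depth and width, trained with the squared loss on $O(L)$ examples near almost any initialization. For general smooth functions, the minimax value is exactly $\beta\Delta/L$ for every $L$ and in every dimension. Under a bound on third derivatives instead, the optimal order is $L^{-4/3}$.

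## 1 Introduction

We study the limits of a transformer as a training algorithm. Wu et al. (2024) show that one forward pass can train a deep network. Each block of their transformer performs a gradient step and writes the new weights into the tokens, so the iterates inherit the $1/L$ rate of gradient descent.

A block can do much more than one gradient step. It sees every example, and it may be arbitrarily deep and wide. For linear regression, transformers exploit this freedom and converge exponentially faster than gradient descent (Fu et al., 2024). This raises the following question.

> **Question 1.** With the same number of blocks, can some transformer train a deep network faster than in-context gradient descent?

We show that in the worst case the gain is only a constant factor, and we identify the constant. There are two difficulties.

- **(C1)** Standard lower bounds in optimization hide most of the loss behind an oracle. A transformer knows the whole loss from its first layer on.
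- **(C2)** The hard functions must be training losses of a given network, with all its weights trainable.

For (C1), we use the fact that a transformer is continuous in its prompt. For any $L$ locations we build a loss that is steep at all of them. Brouwer's fixed-point theorem then gives a loss whose steep locations are exactly the transformer's outputs on that loss. For (C2), we make one first-layer neuron act as a threshold and encode the slope of the loss in the labels.

**Contributions.**

- **Exact Rate for Smooth Functions.** Over all continuous methods that output $L$ points, the optimal worst-case squared gradient is exactly $\beta\Delta/L$ (Theorem 1). This holds even in dimension one, where discontinuous methods converge exponentially fast.
- **Matching Bounds for $N$-Layer Networks.** The same value is optimal for transformers that train sigmoid networks, up to a factor arbitrarily close to $1$ (Theorem 2). In particular, adding depth cannot make the final output converge on all prompts (Corollary 2.1).
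- **Smoother Losses.** With bounded third derivatives, transformers attain the order $L^{-4/3}$ and cannot improve it (Theorem 3).

**Organization.** Section 2 formalizes the question. Section 3 contains the main results, and Section 4 treats smoother losses. Appendix A discusses related work and limitations. Appendix B gives the remaining proofs.

**Notations.** We write $[L]=\{1,\dots,L\}$, $t_+=\max\{t,0\}$, and $v[k]$ for the $k$-th coordinate of $v$. Norms are Euclidean for vectors and operator norms for the derivatives $\nabla^j$.

## 2 Preliminaries: In-Context Gradient Descent and Continuous Learners

**(i) In-Context Gradient Descent (ICGD).** A prompt $H$ has one token for each example $(x_i,y_i)\in\mathbb R^d\times\mathbb R^{d_y}$, $i\in[n]$, and one for a test input. Each token also carries scratch coordinates, a constant $1$, and a flag that marks the examples. For a model $f(w,\cdot)$, the training loss is
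$$\mathcal L_n(w)=\frac1{2n}\sum_{i=1}^n\|f(w,x_i)-y_i\|^2 .$$

Fix a compact convex domain $\mathcal W$ and a start $w^{(0)}\in\mathcal W$. We call $H$ a *$(\beta,\Delta)$-prompt* if $\nabla\mathcal L_n$ is $\beta$-Lipschitz on $\mathcal W$ and $\mathcal L_n(w^{(0)})-\min_{\mathcal W}\mathcal L_n\le\Delta$. The *gradient mapping* is
$$G_\eta(w)=\eta^{-1}\big(w-\mathrm{Proj}_{\mathcal W}(w-\eta\nabla\mathcal L_n(w))\big).$$
It equals the gradient when the projection is inactive, and its norm never exceeds that of the gradient.

The transformer of Wu et al. has $L$ blocks of $2N+4$ layers each. With step size $\eta=1/\beta$ and simulation error $\epsilon_{\rm sim}$, its iterates satisfy
$$\min_l\|G_\eta(w^{(l)})\|^2\le\frac{8\beta\Delta}{L}+10\epsilon_{\rm sim}^2. \tag{2.1}$$
This is the convergence guarantee in their Appendix C.8, which uses Lemma G.1 of Bai et al. (2023).

**(ii) Continuous Learners.** We keep the format of ICGD, one weight vector per block, and drop every restriction on what a block computes.

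**Definition 1 ($L$-Block Learner).** An $L$-block learner on a set $\mathcal H$ of prompts is a continuous map $H\mapsto(w^{(1)},\dots,w^{(L)})\in\mathcal W^L$.

ReLU attention, softmax attention, MLP layers and the element-wise multiplication layers of Wu et al. are continuous. Definition 1 therefore covers every transformer built from them, with any weights and any positional encoding.

**Problem 1.** Determine the smallest worst-case value of $\min_{l\in[L]}\|\nabla\mathcal L_n(w^{(l)})\|^2$ that an $L$-block transformer can guarantee on $(\beta,\Delta)$-prompts.

## 3 Optimal In-Context Training of $N$-Layer Neural Networks

Section 3.1 specifies the networks. Section 3.2 solves the analogue of Problem 1 for general smooth functions. Section 3.3 transfers the solution to networks and transformers.

### 3.1 Problem Setup: Training near a Regular Initialization

**Definition 2 ($N$-Layer Network).** Let $N\ge2$, $d\ge2$, and $r(z)=1/(1+e^{-z})$. The network is
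$$f(w,x)=r(V_N\,r(\cdots r(V_1x)))\in(0,1)^{d_y},$$
with hidden width $K\ge1$. We write $v_1,\dots,v_K$ for the rows of $V_1$ and $a$ for all other weights. Thus $f(w,x)=F(a,r(V_1x))$ for a smooth function $F$.

**Definition 3 (Regular Initialization).** We call $w^{(0)}$ regular if it satisfies two conditions.

1. We have $v_1^{(0)}\ne0$, and some unit vector $\zeta\perp v_1^{(0)}$ has $\zeta\cdot v_k^{(0)}\ne0$ for all $k\ge2$.
2. With $b_k=\mathbb 1\{\zeta\cdot v_k^{(0)}>0\}$, set
$$F^+(a)=F(a,(1,b_2,\dots,b_K)),\qquad F^-(a)=F(a,(0,b_2,\dots,b_K)).$$
Then $J(a):=F^+(a)[1]-F^-(a)[1]$ is nonzero at $a^{(0)}$.

Almost every initialization is regular. The first condition holds when $v_1^{(0)}\neq0$ and no other row of $V_1^{(0)}$ is a multiple of it. For each pattern $b$, the function $J$ is analytic, and it is positive when all entries of $a$ are positive. Its zero set therefore has measure zero.

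The domain $\mathcal W_\rho$ consists of the weights for which every row of every $V_j$ is within distance $\rho$ of its initial value.

**Remark 1 (Why Not Center at Zero?).** Wu et al. start at $w^{(0)}=0$, although their blocks perform the same update from any start. Near zero, stationarity can be reached without learning. For $N\ge3$, set $V_1=\dots=V_{N-1}=0$, and choose $V_N$ so that the constant output equals the mean label, when that value is attainable. The first-layer gradient contains the factor $V_2=0$. Every other gradient is a linear function of the mean residual, which is zero. Centering the domain at a regular point excludes this solution.

### 3.2 The Exact Rate for Smooth Functions

The optimal method takes small gradient steps and reports only a few of them.

**Lemma 1 (Sparse Readout of Gradient Descent).** Let $\mu\in(0,\frac12]$, and set
$$m=\Big\lceil\frac{\log(1/\mu)}{2\mu}\Big\rceil,\qquad R=4\sqrt{\log(e/\mu)\,L\Delta/\beta}.$$
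Suppose that on the ball of radius $R$ about $z_0$, the function $g$ has a $\beta$-Lipschitz gradient and $g\ge g(z_0)-\Delta$. Let $z_{k+1}=z_k-(\mu/\beta)\nabla g(z_k)$. Then the first $(2L+1)m$ steps stay in the ball and do not increase $g$, and
$$\sum_{l=1}^L\|\nabla g(z_{2ml})\|^2\le\frac{\beta\Delta}{(1-\mu)^2}.$$

*Proof Sketch.* Consecutive gradient norms are close in ratio. A gradient of norm $\delta$ therefore forces a decrease of about $\delta^2/(2\beta)$ before it and the same after it. See Appendix B.1. ∎

Let $\mathcal F$ be the set of functions $g:\mathbb R^p\to\mathbb R$ with $\beta$-Lipschitz gradient, $g(0)=0$ and $g\ge-\Delta$. We give it the topology of locally uniform convergence of values and gradients.

**Theorem 1 (Exact Minimax Rate).** For all $p,L\ge1$ and $\beta,\Delta>0$,
$$\inf_{\mathcal A}\ \sup_{g\in\mathcal F}\ \min_{l\in[L]}\|\nabla g(\mathcal A_l(g))\|^2=\frac{\beta\Delta}{L},$$
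where $\mathcal A$ ranges over the continuous maps $\mathcal F\to(\mathbb R^p)^L$. The value is the same if the minimum over $l$ is replaced by the average.

*Proof.* Gradient descent iterates are continuous in $g$. Lemma 1 with $\mu\to0$ gives the upper bound for the average, and hence for the minimum.

For the lower bound, every $g\in\mathcal F$ satisfies $\|\nabla g(0)\|^2\le2\beta\Delta$. So $\mathcal F$ is compact by the Arzelà–Ascoli theorem, and all coordinates of all outputs of $\mathcal A$ lie in a compact interval $I$. Put $\delta=\sqrt{\beta\Delta/L}$. For $s\in I^L$, define
$$g_s(w)=-\int_0^{w[1]}\max_{l\in[L]}\big(\delta-\beta|t-s_l|\big)_+\,dt .$$
The integrand is nonnegative and $\beta$-Lipschitz, with total mass at most $L\delta^2/\beta=\Delta$. Hence $g_s\in\mathcal F$.

The map $s\mapsto(\mathcal A_l(g_s)[1])_{l\in[L]}$ is continuous from $I^L$ to itself. By Brouwer's theorem it has a fixed point $s$. At that point, $\|\nabla g_s(\mathcal A_l(g_s))\|=\delta$ for every $l$. ∎

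For comparison, $L$ ordinary gradient steps of size $2/(\sqrt3\beta)$ guarantee a best squared gradient of at most $6\sqrt3\,\beta\Delta/(8L+3\sqrt3)$ (Abbaszadehpeivasti et al., 2022). Asymptotically, an arbitrary continuous block is thus worth at most $3\sqrt3/4\approx1.3$ gradient steps.

### 3.3 No Transformer Converges Faster on $N$-Layer Neural Networks

**Overview of the Proof Strategy.**

- **Step 1.** We replace the tents in Theorem 1 by smooth bumps with nearly the same constants (Lemma 2).
- **Step 2.** We choose inputs on which the network acts as a threshold function (Lemma 3).
- **Step 3.** We encode the bumps in the labels and apply Brouwer's theorem. A simulation of Lemma 1 gives the matching transformer (Lemma 4 and Theorem 2).

**Step 1.** The case $q=2$ of the next lemma is needed only in Section 4.

**Lemma 2 (Moving Bumps).** Let $q\in\{1,2\}$, $c_1=1$, $c_2=8$, and $\varepsilon\in(0,1)$. For all $h>0$ and $s\in\mathbb R^L$ there is a smooth function $\phi_s:\mathbb R\to[0,1]$, whose values are continuous in $s$, such that
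$$\phi_s(s_l)=1\ \ (l\in[L]),\qquad \int\phi_s\le Lh,\qquad |\phi_s^{(q)}|\le(1+\varepsilon)c_qh^{-q}.$$
Moreover, $|\phi_s'|\le4/h$, and $|\phi_s^{(j)}|\le C_\varepsilon h^{-j}$ for $j\le3$, where $C_\varepsilon$ depends only on $\varepsilon$.

*Proof.* See Appendix B.2. ∎

**Step 2.** Fix a regular $w^{(0)}$, and define
$$\nu=\frac{v_1^{(0)}}{\|v_1^{(0)}\|^2},\qquad \alpha(w)=\nu\cdot v_1,\qquad \theta(w)=\frac{\zeta\cdot v_1}{\alpha(w)} .$$
At $w^{(0)}$ we have $\alpha=1$, $\theta=0$ and $\nabla_{v_1}\theta=\zeta$. Choose $c_0,\tau>0$, and then $\rho_0>0$, small enough that on $\mathcal W_{\rho_0}$,
$$\tfrac12\le\alpha\le2,\qquad|\theta|\le\tfrac\tau2,\qquad |v_k\cdot(\zeta-t\nu)|\ge c_0\quad(k\ge2,\ |t|\le\tau). \tag{3.1}$$

On the input $x(t)=\lambda(\zeta-t\nu)$, the first neuron receives $\lambda\alpha(\theta-t)$. For large $\lambda$ it tests whether $t<\theta$, while the other first-layer neurons saturate. For a label profile $y(t)$, this suggests the limiting loss
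$$\mathcal L^y_\infty(w)=\frac1{4\tau}\int_{-\tau}^{\theta(w)}\|F^+(a)-y(t)\|^2dt+\frac1{4\tau}\int_{\theta(w)}^{\tau}\|F^-(a)-y(t)\|^2dt .$$

**Lemma 3 (Threshold Limit).** For all $B,\xi>0$ there is a constant $C$ with the following property. For each $h\in(0,1]$, there are $n\le C/h$ points $t_i$ and inputs $x_i$ of norm at most $C/h$ such that the following holds. Let $y:\mathbb R\to[0,1]^{d_y}$ be smooth, with $\|y^{(j)}\|\le Bh^{-j}$ for $1\le j\le3$. With labels $y_i=y(t_i)$, we have on $\mathcal W_{\rho_0}$
$$\mathcal L_n=\mathcal L_\infty^y+\text{const}+D,\qquad |D|\le\xi,\qquad\|\nabla^jD\|\le\xi h^{1-j}\quad(1\le j\le3).$$

*Proof Sketch.* We replace the sum by an integral, freeze the saturated neurons, and integrate by parts. See Appendix B.3. ∎

**Step 3.** The upper bound needs only a qualitative form of the simulation theorem of Wu et al.

**Lemma 4 (Simulation).** Fix a compact set of prompts of one length, a step size, and integers $M,L\ge1$. A transformer with ReLU or softmax attention can approximate unprojected gradient descent from $w^{(0)}$, uniformly on this set and to any accuracy, so that block $l\in[L]$ outputs iterate $Ml$.

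*Proof.* See Appendix B.4. ∎

**Theorem 2 (Optimal Rate of In-Context Deep Learning).** Fix $N,K,d,d_y$ and a regular $w^{(0)}$. There is a constant $C_0$, and for every sufficiently small $\varepsilon>0$ a constant $C_1$, such that the following holds on $\mathcal W=\mathcal W_{\rho}$ with $\rho=\varepsilon^4$.

For every $L\ge1$ there are $\beta,\Delta>0$ and a compact set $\mathcal H$ of $(\beta,\Delta)$-prompts. These prompts share $n\le C_1L$ inputs of norm at most $C_1L$, their labels lie in $[0,1]^{d_y}$, and they have three properties.

**(a)** For every $L$-block learner there is a prompt in $\mathcal H$ on which
$$\|\nabla\mathcal L_n(w^{(l)})\|^2\ge(1-C_0\varepsilon)\frac{\beta\Delta}{L}\qquad\text{for all }l\in[L].$$

**(b)** On that prompt, the same lower bound holds for $\|G_\eta(w^{(l)})\|^2$, for every $\eta\in(0,1/\beta]$ and every $l$ with $\mathcal L_n(w^{(l)})\le\mathcal L_n(w^{(0)})+\Delta$.

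**(c)** There is an $L$-block transformer whose iterates, on every prompt in $\mathcal H$, meet the loss condition in (b) and satisfy
$$\frac1L\sum_{l=1}^L\|\nabla\mathcal L_n(w^{(l)})\|^2\le(1+C_0\varepsilon)\frac{\beta\Delta}{L}.$$

*Proof Sketch.* We begin with labels that make $w^{(0)}$ a critical point of the limiting loss. We perturb them by the bumps of Lemma 2 and by a term that creates a shallow valley. To leading order, the loss then depends only on $\theta$, so the fixed-point argument applies. The valley keeps low-loss iterates where the projection does not block the gradient. See Appendix B.5. ∎

**Remark 2 (The Loss Condition).** An inexact projected step with $\eta\le1/\beta$ raises the loss by at most $\eta\epsilon_{\rm sim}^2/2$. So ICGD meets the condition in (b) whenever the second term of (2.1) is at most the first.

**Corollary 2.1 (Final Outputs and Hard Decisions).** In the setting of Theorem 2:

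1. There is a compact set of $(\beta,\Delta)$-prompts on which the final output of every transformer, of any depth, has worst-case squared gradient at least $(1-C_0\varepsilon)\beta\Delta$.
2. For all $k,L\ge1$ there is such a set on which any rule that selects among $k$ different $L$-block learners has worst-case best squared gradient at least $(1-C_0\varepsilon)\beta\Delta/(kL)$. The rule may be discontinuous.

*Proof.* Apply Theorem 2(a) to the whole transformer as a single block, or to the concatenated list of $kL$ outputs. ∎

On these prompts the initialization already has squared gradient at most $2\beta\Delta$, as the proof of Lemma 1 shows. The minimum over $l$ in (2.1) is therefore essential: a transformer can produce a list that contains a good iterate, but it cannot always select one.

## 4 In-Context Deep Learning with Smoother Losses

Wu et al. assume a $C^4$ activation, while (2.1) uses only two derivatives of the loss. Under a bound on the third derivative, sparse readout attains the rate of the cubic-regularized Newton method (Nesterov and Polyak, 2006), and it does so continuously.

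**Lemma 5 (Sparse Readout of Gradient Flow).** Let $\mu\in(0,\frac12]$. Define $\delta$, $T$ and $R$ by
$$\delta^{3/2}=\frac{3}{4\sqrt2\,(1-\mu)}\cdot\frac{\sqrt{\beta_2}\,\Delta}{L},\qquad T=\frac{\Delta}{(1-\mu)L\mu^2\delta^2},\qquad R=\frac{3\Delta}{\mu\delta}.$$
Suppose that on the ball of radius $R$ about $z(0)$, the function $g$ is $C^3$, with $\|\nabla^3g\|\le\beta_2$ and $g\ge g(z(0))-\Delta$. Then the flow $\dot z=-\nabla g(z)$ stays in the ball until time $(2L+1)T$, and
$$\min_{l\in[L]}\|\nabla g(z(2lT))\|<\delta .$$

*Proof Sketch.* As a function of arc length, the gradient norm has second derivative at least $-\beta_2$. Each of its peaks therefore lies above a parabola. See Appendix B.6. ∎

**Theorem 3 (Optimal Order under a Third-Derivative Bound).** Keep the setting and quantifiers of Theorem 2, and replace $\beta$-smoothness by $\|\nabla^3\mathcal L_n\|\le\beta_2$ on $\mathcal W$. For every $L$ there are $\beta_2$, $\Delta$ and a prompt set $\mathcal H$ as in that theorem such that
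$$\frac{1-C_0\varepsilon}{2\sqrt2}\cdot\frac{\sqrt{\beta_2}\,\Delta}{L}\ \le\ \inf\ \sup_{H\in\mathcal H}\ \min_{l\in[L]}\|\nabla\mathcal L_n(w^{(l)})\|^{3/2}\ \le\ \frac{3(1+C_0\varepsilon)}{4\sqrt2}\cdot\frac{\sqrt{\beta_2}\,\Delta}{L}.$$
The infimum may be taken over $L$-block transformers or over all $L$-block learners.

*Proof.* See Appendix B.7. ∎

## 5 Conclusion

In terms of smoothness and initial gap, the convergence guarantee of in-context deep learning can be improved from $8\beta\Delta/L$ to any multiple of $\beta\Delta/L$ above one, and no further. The obstruction is continuity, so larger models and more pretraining do not remove it. A bound on third derivatives changes the optimal order to $L^{-4/3}$.

**Related Work and Limitations.** These are discussed in Appendix A.

# Supplementary Material

## A Related Work, Further Discussion and Limitations

### A.1 Related Work

**In-Context Optimization.** Bai et al. (2023) simulate gradient descent on two-layer networks. Wang et al. (2024), Panigrahi et al. (2024) and Wu et al. (2024) treat deep models. Roy and Karmakar (2026) bound the depth that linear attention needs to execute one prescribed update exactly. Our bounds concern the quality of the iterates and allow any update rule.

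**Oracle Lower Bounds.** Cartis et al. (2010) construct slow examples for specific methods. Carmon et al. (2020) prove that, in high dimension, reaching gradient norm $\delta$ takes order $\delta^{-2}$ local queries, or $\delta^{-3/2}$ when the Hessian is Lipschitz. Two recent preprints study fixed dimension (arXiv:2612.39689 and arXiv:2612.42959). The first proves that gradient descent is optimal in every dimension at least seven.

These query bounds allow discontinuous and randomized methods, but they limit what the method knows about the loss. They do not apply to a transformer that reads the dataset. Theorem 1 gives the method full information and assumes continuity instead. It holds in every dimension, with the exact constant.

The closest construction to ours is that of Chewi et al. (2023). In dimension one, they prove a $\delta^{-2}$ bound for deterministic methods that see only derivatives, by reporting the same slope at every query. They also show that access to function values lowers the complexity to $O(\log(1/\delta))$. Our functions $g_s$ use their idea of a common slope. The fixed-point step lets that idea work against a method that sees the entire function.

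**Topological Obstructions.** Smale (1987) introduced topological lower bounds on the number of branches of an algorithm, for polynomial root finding. Kainen et al. (1999) show that best approximation by neural networks cannot in general be continuous, and Dayan et al. (2026) prove a related statement about choosing an optimal student network. Those two results concern one globally optimal output. We treat lists of outputs and approximate stationarity, and we obtain a sharp rate. Shaping the loss of a sigmoid neuron through its examples goes back at least to Auer et al. (1995).

### A.2 Further Discussion

**The number of examples has optimal order.** Fix the inputs and let $P=nd_y$. Then $P+1$ continuous outputs suffice to come arbitrarily close to the minimum loss, and hence to make the gradient mapping arbitrarily small.

This follows from the classical shifted-grid argument. Take $P+1$ fine cubical grids in label space, shifted diagonally by multiples of $1/(P+1)$ of the mesh. Each coordinate is near a wall of at most one grid, so every label vector lies well inside a cell of some grid. On each slightly shrunken cell of grid $l$, let output $l$ be a minimizer for the cell's center. Extend it by Tietze's theorem and project onto $\mathcal W$. Thus Theorem 2(b) requires $n\ge L/d_y$.

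### A.3 Limitations

- The lower bounds are worst-case and concern deterministic learners. The bad prompts may have small probability under a given data distribution.
- We count reported iterates. The optimal transformer performs $O(\varepsilon^{-1}\log(1/\varepsilon))$ gradient steps per block, so it does not save layers.
- The network results use the sigmoid, the squared loss, and a small domain around a regular initialization. The radius is independent of $L$, but the hard prompts depend on $L$. Their labels need not come from a teacher of the same architecture.
- The two constants in Theorem 3 differ by a factor of $3/2$.

## B Proofs of Main Text

### B.1 Proof of Lemma 1

Write $\eta=\mu/\beta$, $\gamma_k=\|\nabla g(z_k)\|$, $M=(2L+1)m$ and $\ell=\sqrt{2\Delta/\beta}$. Since $M\mu\le3L\log(e/\mu)$, we have $(\sqrt{M\mu}+1)\ell\le R$.

**The iterates stay in the ball.** Suppose that $z_0,\dots,z_k$ lie in the ball, where $k\le M$. Smoothness gives
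$$g(z_i)-g(z_{i+1})\ge\eta(1-\mu/2)\gamma_i^2\qquad(i<k). \tag{B.1}$$
Hence $\eta\sum_{i<k}\gamma_i^2\le2\Delta$. By Cauchy–Schwarz, $\|z_k-z_0\|\le\sqrt{k\mu}\,\ell\le R-\ell$.

If $\gamma_k>\beta\ell$, a move of length $\ell$ against the gradient would lower $g$ by more than $\beta\ell^2/2=\Delta$. This is impossible, because $g(z_k)\le g(z_0)$. So $\gamma_k\le\beta\ell$, and $z_{k+1}$ lies in the ball.

**Each reported gradient forces a decrease.** We have $|\gamma_{k+1}-\gamma_k|\le\mu\gamma_k$. So each of $\gamma_k,\gamma_{k+1}$ is at least $1-\mu$ times the other. With $A=(1-\mu)^2$, this gives
$$\sum_{j=-m}^{m-1}\gamma_{2ml+j}^2\ \ge\ \gamma_{2ml}^2\sum_{j=-m}^{m-1}A^{|j|}\ =\ \gamma_{2ml}^2\,\frac{(1+A)(1-A^m)}{1-A}.$$
These $L$ windows are disjoint, and $\eta(1-\mu/2)=(1-A)/(2\beta)$. Summing (B.1) yields
$$\Delta\ge\frac{(1+A)(1-A^m)}{2\beta}\sum_{l=1}^L\gamma_{2ml}^2 .$$
The claim follows from $(1+A)/2\ge1-\mu$ and $A^m\le e^{-2\mu m}\le\mu$. ∎

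### B.2 Proof of Lemma 2

The uniform density on $[-\frac12,\frac12]$ has total variation $2$. The triangular density on that interval has total variation $4$, and its derivative has total variation $16$. Slightly shrink and mollify the first density if $q=1$, and the second if $q=2$. We obtain a smooth probability density $\kappa$ supported in $[-\frac12,\frac12]$ with
$$\|\kappa^{(q)}\|_{L^1}\le2(1+\varepsilon)c_q,\qquad\|\kappa'\|_{L^1}\le8.$$

Let $\kappa_h(t)=\kappa(t/h)/h$ and $S=\bigcup_l[s_l-\frac h2,s_l+\frac h2]$, and set $\phi_s=\mathbb 1_S*\kappa_h$. Then $0\le\phi_s\le1$, $\phi_s(s_l)=1$, and $\int\phi_s=|S|\le Lh$. The values are continuous in $s$ because $s\mapsto\mathbb 1_S$ is continuous in $L^1$.

For $j\ge1$, the function $\kappa_h^{(j)}$ has integral zero, so $\phi_s^{(j)}=(\mathbb 1_S-\frac12)*\kappa_h^{(j)}$. Therefore $|\phi_s^{(j)}|\le\frac12\|\kappa^{(j)}\|_{L^1}h^{-j}$. ∎

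### B.3 Proof of Lemma 3

Let $\Lambda\ge1$, $\lambda=\Lambda/h$ and $n=\lceil\Lambda^4/h\rceil$. Let the $t_i$ be the midpoints of $n$ equal subintervals of $[-\tau,\tau]$, and put $x_i=x(t_i)$. In this proof, implied constants depend only on the architecture, $w^{(0)}$ and $B$.

Expand the squares and discard the terms $\|y\|^2$, which do not depend on $w$. Then $\mathcal L_n$ and $\mathcal L_\infty^y$ are the same finite linear combination of expressions
$$S=\frac{2\tau}n\sum_{i=1}^n\omega(t_i)\,\Gamma\big(a,r(V_1x(t_i))\big)\quad\text{and}\quad S_\infty=\Gamma^+(a)\int_{-\tau}^\theta\omega+\Gamma^-(a)\int_\theta^\tau\omega,$$
respectively. Here $(\omega,\Gamma)$ is $(1,\|F\|^2)$ or $(y[k],F[k])$, and $\Gamma^\pm$ is defined like $F^\pm$. It suffices to prove
$$\|\nabla^j(S-S_\infty)\|=O\big(h^{-(j-1)_+}/\Lambda\big)\qquad(0\le j\le3) \tag{B.2}$$
and then to choose $\Lambda$ large. Write $z=v_1\cdot x(t)=\lambda\alpha(\theta-t)$. Every derivative of $r$ of positive order is $O(e^{-|z|})$ at $z$.

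**From the sum to an integral.** Let $P(w,t)=\Gamma(a,r(V_1x(t)))$. The derivatives of the first-layer pre-activations in $(w,t)$ are $O(\lambda)$. By (3.1), the outputs of neurons $2,\dots,K$ have derivatives of order $k\ge1$ bounded by $O(\lambda^ke^{-c_0\lambda})=O(1)$. By the chain rule, every derivative of $P$ of order $1\le k\le4$ is
$$O\big(1+\lambda^ke^{-\lambda|\theta-t|/2}\big).$$
Its absolute integral over $[-\tau,\tau]$ is therefore $O(\lambda^{k-1})$. So the total variation in $t$ of $\omega\nabla_w^jP$ is
$$O\big(h^{-1}\lambda^{(j-1)_+}+\lambda^j\big)=O\big(\Lambda^3h^{-1-(j-1)_+}\big).$$
The error of a Riemann sum is at most the mesh times the total variation. The mesh is $O(h/\Lambda^4)$, so replacing $S$ by $\int_{-\tau}^\tau\omega P\,dt$ respects (B.2).

**Freezing the saturated neurons.** Let $\Phi(a,z)=\Gamma(a,(r(z),b_2,\dots,b_K))$. Replacing $P$ by $\Phi$ changes the derivatives of order at most three by $O(\lambda^3e^{-c_0\lambda})=O(1/\Lambda)$.

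**Integration by parts.** Put $U(t)=\int_{-\tau}^t\omega$. Then
$$\int_{-\tau}^\tau\omega\,\Phi\,dt=U(\tau)\,\Phi\big(a,\lambda\alpha(\theta-\tau)\big)+\int_{-\tau}^\tau U(t)\,\lambda\alpha\,\partial_z\Phi(a,z)\,dt .$$
For $|t|\ge\tau$ we have $|z|\ge\lambda|t|/4$. We may therefore replace the first term by $U(\tau)\Gamma^-(a)$ and extend the integral to $\mathbb R$. The error and its first three derivatives are exponentially small in $\lambda$. After a change of variables, we are left with
$$U(\tau)\Gamma^-(a)+\int_{\mathbb R}U\Big(\theta-\frac z{\lambda\alpha}\Big)\,\partial_z\Phi(a,z)\,dz .$$

Replacing $U(\theta-z/(\lambda\alpha))$ by $U(\theta)$ gives exactly $S_\infty$. The difference is
$$-\frac1{\lambda\alpha}\int_{\mathbb R}\int_0^1z\;\omega\Big(\theta-\frac{pz}{\lambda\alpha}\Big)\,\partial_z\Phi(a,z)\,dp\,dz .$$
Its $j$-th derivative in $w$ is $O\big(\lambda^{-1}h^{-j}\int(1+|z|)^4e^{-|z|}dz\big)=O(h^{1-j}/\Lambda)$. This proves (B.2). ∎

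### B.4 Proof of Lemma 4

An initial MLP layer uses the constant coordinate to write $w^{(0)}$ into every token. One gradient step then takes three layers.

1. An MLP writes into scratch space an approximation of $\nabla_w\|f(w,x_i)-y_i\|^2$ multiplied by the example flag. One hidden ReLU layer approximates any continuous function uniformly on a compact set (Leshno et al., 1993).
2. An attention head with constant scores averages these vectors over the $n+1$ tokens. It subtracts $\eta(n+1)/(2n)$ times the average from $w$. Both ReLU and softmax attention can do this.
3. An MLP clears the scratch space, using $x=x_+-(-x)_+$.

The first $ML$ exact iterates lie in a compact set. On a bounded neighborhood of that set, the exact update is Lipschitz in $w$, uniformly over the prompts. So the accumulated error tends uniformly to zero with the error of the first MLP. ∎

### B.5 Proof of Theorem 2

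We carry out the construction for $q\in\{1,2\}$. Theorem 2 uses $q=1$. Implied constants depend only on the architecture and $w^{(0)}$. Set
$$\rho=\varepsilon^4\le\rho_0,\qquad\sigma=\varepsilon^3\rho,\qquad h=\sigma/L .$$
Then $\rho^2=\varepsilon\sigma$ and $h\le\varepsilon\rho$.

**Background labels.** Choose a smooth function $y_0:\mathbb R\to(0,1)^{d_y}$, constant on each side of $[-\tau,\tau]$, such that:

- $y_0(0)$ is the midpoint of $F^+(a^{(0)})$ and $F^-(a^{(0)})$;
- its mean on $[-\tau,0]$ is $F^+(a^{(0)})$;
- its mean on $[0,\tau]$ is $F^-(a^{(0)})$.

To obtain it, take a very short smooth transition between the two values and correct each mean by a small bump. The function $y_0$ is independent of $\varepsilon$ and $L$.

The first property makes the $\theta$-derivative of $\mathcal L_\infty^{y_0}$ vanish at $w^{(0)}$. The other two make its $a$-derivative vanish there. Hence $\nabla\mathcal L_\infty^{y_0}(w^{(0)})=0$.

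**The prompts.** For $s\in[-\tau,\tau]^L$, take $\phi_s$ from Lemma 2 and define
$$u_s(t)=\varepsilon\,\frac t\rho\,e^{-t^2/(2\rho^2)}-\phi_s(t),\qquad\psi_s(t)=\int_0^tu_s .$$
Then $|u_s|\le2$ and $\int|u_s|\le3\rho$. Also,
$$\psi_s(t)\ \ge\ \varepsilon\rho\big(1-e^{-t^2/(2\rho^2)}\big)-\sigma\ \ge\ -\sigma . \tag{B.3}$$

Let $y_s=y_0-c_\star u_s\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. The constant $c_\star\neq0$ has the sign of $J(a^{(0)})$. It is small enough, depending only on $y_0$, that $y_s$ takes values in $[0,1]^{d_y}$.

We have $\|y_s^{(j)}\|\le Bh^{-j}$ for $1\le j\le3$, with $B$ independent of $L$ and $s$. Apply Lemma 3 with $\xi=\varepsilon\sigma$. Let $H_s$ be the prompt with labels $y_s(t_i)$ and test input $0$, and let $\mathcal H=\{H_s\}$. The map $s\mapsto H_s$ is continuous, so $\mathcal H$ is compact. Since $1/h=L/\sigma$, the number of inputs and their norms are at most $C_1L$.

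**The loss is nearly one-dimensional.** Expanding the square gives
$$\mathcal L_\infty^{y_s}=\text{const}+\mathcal L_\infty^{y_0}+\frac{c_\star}{2\tau}\Big[J(a)\psi_s(\theta)+F^+(a)[1]\int_{-\tau}^0u_s+F^-(a)[1]\int_0^\tau u_s\Big].$$
Put $Y=c_\star J(a^{(0)})/(2\tau)>0$. We claim that on $\mathcal W_\rho$,
$$\mathcal L_n=\text{const}+Y\big(\psi_s\circ\theta+E\big),\qquad|E|=O(\varepsilon\sigma),\qquad\|\nabla^jE\|=O(\varepsilon h^{1-j})\quad(1\le j\le q+1). \tag{B.4}$$
There are four contributions to $E$.

1. The error $D$ of Lemma 3 satisfies these bounds by the choice of $\xi$.
2. The function $\mathcal L_\infty^{y_0}$ varies by $O(\rho^2)$. Its gradient is $O(\rho)$, and its higher derivatives are $O(1)$.
3. The two terms with fixed limits of integration vary by $O(\rho^2)$, and their derivatives are $O(\rho)$.
4. The remaining term is $(J(a)-J(a^{(0)}))\,\psi_s(\theta)$. Both factors are $O(\rho)$, and $\|\nabla^j(\psi_s\circ\theta)\|=O(h^{1-j})$ for $1\le j\le q+1$. So this term is $O(\rho^2)$, and its $j$-th derivative is $O(\rho h^{1-j})$.

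Since $\rho^2=\varepsilon\sigma$ and $h\le\rho\le\varepsilon$, the claim follows.

**Smoothness and gap.** On $\mathcal W_\rho$ we have $\|\nabla\theta\|=1+O(\rho)$, and the higher derivatives of $\theta$ are $O(1)$. The leading term of $\nabla^{q+1}(\psi_s\circ\theta)$ is $u_s^{(q)}(\theta)(\nabla\theta)^{\otimes(q+1)}$, and the other terms are $O(h^{1-q})$. Lemma 2, (B.3) and (B.4) now give a constant $C$ such that
$$\|\nabla^{q+1}\mathcal L_n\|\le\beta_q:=(1+C\varepsilon)\,c_qYh^{-q},\qquad \mathcal L_n(w^{(0)})-\min_{\mathcal W}\mathcal L_n\le\Delta:=(1+C\varepsilon)Y\sigma . \tag{B.5}$$
For $q=1$ we set $\beta=\beta_1$. Then
$$\beta\Delta/L=(1+C\varepsilon)^2Y^2,\qquad L\Delta/\beta=\sigma^2 . \tag{B.6}$$

**Proof of (a).** Given a learner, consider the map
$$s\longmapsto\big(\theta(w^{(1)}(H_s)),\dots,\theta(w^{(L)}(H_s))\big).$$
It is continuous, and by (3.1) it sends $[-\tau,\tau]^L$ into itself. Let $s$ be a fixed point, which exists by Brouwer's theorem.

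At each iterate $w^{(l)}(H_s)$ we have $\psi_s'(\theta)=u_s(s_l)=-1+O(\varepsilon)$. By (B.4), the gradient with respect to $v_1$ at that iterate is
$$\mathbf g=-Y\big(\zeta+O(\varepsilon)\big). \tag{B.7}$$
Together with (B.6), this proves (a).

**Proof of (b).** Suppose that the iterate has loss at most $\mathcal L_n(w^{(0)})+\Delta$. By (B.4), $\psi_s(\theta)\le O(\sigma)$. Then (B.3) gives $1-e^{-\theta^2/(2\rho^2)}=O(\varepsilon^2)$, so $|\theta|=O(\varepsilon\rho)$.

Let $\bar v=v_1-v_1^{(0)}$. We have $\|\bar v\|\le\rho$ and $\zeta\cdot\bar v=\alpha\theta$. Hence $|\mathbf g\cdot\bar v|=O(Y\varepsilon\rho)$ by (B.7). For $\eta\le1/\beta$ we also have $\eta Y\le h\le\varepsilon\rho$. Therefore
$$\|\bar v-\eta\mathbf g\|^2\le\rho^2+O(\eta Y\varepsilon\rho),\qquad\text{so}\qquad\|\bar v-\eta\mathbf g\|\le\rho+O(\eta Y\varepsilon).$$
The projection onto $\mathcal W_\rho$ acts row by row, so it moves this row by $O(\eta Y\varepsilon)$. The $v_1$-component of $G_\eta$ is thus $\mathbf g+O(Y\varepsilon)$, which proves (b).

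**Proof of (c).** Apply Lemma 1 with $\mu=\varepsilon$. By (B.6), its radius is $R=4\sigma\sqrt{\log(e/\varepsilon)}$, which is at most $\rho/2$ for small $\varepsilon$. The domain contains the Euclidean ball of radius $\rho$ about $w^{(0)}$, so the lemma applies to every prompt in $\mathcal H$.

Simulate its iterates by Lemma 4 with $M=2m$. For a sufficiently accurate simulation, the outputs lie in $\mathcal W$, meet the loss condition, and satisfy (c). ∎

### B.6 Proof of Lemma 5

While the flow is in the ball, Cauchy–Schwarz gives $\|z(t)-z(0)\|\le\sqrt{t\Delta}$. Since $(2L+1)T\le6\Delta/(\mu\delta)^2$, the flow does not reach the boundary by time $(2L+1)T$.

We may assume $\nabla g(z(0))\neq0$. By uniqueness of solutions, $\gamma=\|\nabla g(z)\|$ then stays positive. Parametrize the flow by arc length $s$, and put $u=\nabla g/\gamma$ and $Q=\nabla^2g$. Then
$$z'=-u,\qquad\gamma'=-u^\top Qu,\qquad u'=-\frac{Qu-(u^\top Qu)u}{\gamma}.$$
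Consequently,
$$\gamma''=\nabla^3g[u,u,u]+\frac2\gamma\Big(\|Qu\|^2-(u^\top Qu)^2\Big)\ \ge\ -\beta_2 . \tag{B.8}$$

The decrease of $g$ along any part of the flow equals $\int\gamma^2dt=\int\gamma\,ds$. Suppose that $\gamma\ge\delta$ at time $2lT$. We show that $g$ decreases by more than $\Delta/L$ on the window $[(2l-1)T,(2l+1)T]$.

If $\gamma\ge\mu\delta$ throughout one half of the window, the decrease is at least $T\mu^2\delta^2>\Delta/L$.

Otherwise $\gamma$ falls below $\mu\delta$ in both halves. Between two such times it has an interior maximum of value at least $\delta$. Measure arc length from that maximum. By (B.8), $\gamma(s)\ge\delta-\beta_2s^2/2$. So the window extends at least $s_0=\sqrt{2(1-\mu)\delta/\beta_2}$ in each direction, and the decrease is at least
$$\int_{-s_0}^{s_0}\Big(\delta-\frac{\beta_2s^2}2\Big)ds\ \ge\ \frac43\,\delta s_0\ =\ \frac{\Delta}{\sqrt{1-\mu}\,L}\ >\ \frac\Delta L .$$

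The $L$ windows have disjoint interiors, and the total decrease is at most $\Delta$. Hence $\gamma<\delta$ at one of the times $2lT$. ∎

### B.7 Proof of Theorem 3

Use the prompts of Appendix B.5 with $q=2$. By (B.5),
$$\sqrt{\beta_2}\,\Delta/L=2\sqrt2\,(1+C\varepsilon)^{3/2}\,Y^{3/2}.$$
The fixed-point argument and (B.7) are unchanged, and they give the lower bound.

For the upper bound, apply Lemma 5 with $\mu=\varepsilon$. Its $\delta$ is within constant factors of $Y$, so $R=O(\sigma/\varepsilon)\le\rho/2$ for small $\varepsilon$. As the step size tends to zero, gradient descent converges to the flow on $[0,2LT]$, uniformly over the compact set $\mathcal H$. Lemma 4 then supplies the transformer. ∎
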